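# The Critical Sampling Density for Direct Band-Energy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how densely a signal must be sampled to estimate its energy in one prescribed frequency band. The signal has energy at most one and is concentrated in a time interval of length $T$ and in the frequency interval $[-W,W]$. Shih and Ding analyzed a direct estimator at or above the Nyquist density $W/\pi$. We allow arbitrary, adaptively chosen sampling instants and arbitrary deterministic estimators, fix $W$ and the band, and let $T$ grow. If $a$ and $b$ are the smallest and largest values of $|\omega|$ on the band, the critical number of samples per unit time is

$$D_*=\frac1\pi\min\Big\{\frac{W+b}{2},\ \sqrt{W^2-a^2}\Big\}.$$

Below $D_*$, the worst-case error is bounded away from zero, even for noiseless samples of band-limited Schwartz signals. Above $D_*$, the error of an explicit multitaper-type estimator tends to zero as $T$ grows and the noise and the time and frequency tails vanish. The second branch is attained by periodic clusters of samples and can be an arbitrarily small fraction of the Nyquist density. For the band $L^2$-norm, we also show that linear dependence on the noise level is possible above the density $(W+b)/2\pi$ and impossible below it. Between the two thresholds, the dependence is of Hölder type.

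**Keywords:** band-energy estimation, nonuniform sampling, necessary density conditions, minimax lower bounds, Hölder stability

## 1. Introduction

The energy of a signal in a frequency band is a single number, so it may be cheaper to acquire than the whole spectrum. We measure this saving by the number of samples.

**Direct band-energy estimation.** Shih and Ding [1] estimate band energy with sampled prolate spheroidal wave functions. They prove deterministic error bounds under time and frequency concentration assumptions, together with a stability bound that is linear in the $\ell^2$-norm of the noise. Their grid is uniform and resolves the whole essential spectrum $[-W,W]$. It therefore has at least $WT/\pi$ points, whatever the target band.

**Addressed research problems.** We ask how far this sampling requirement can be lowered.

1. What is the least sampling density that permits an arbitrarily small worst-case error?
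2. Can nonuniform or adaptive sampling do better than a uniform grid?
3. At which densities can the error remain linear in the noise?

**The proposed approach.** We use two designs. A uniform grid may allow aliasing as long as no alias falls in the band. A periodic set of clusters allows aliases in the band and suppresses them by an exponentially small factor, provided that the band is far enough from zero frequency.

The main task is to show that no other design does better. Given arbitrary sampling instants, we construct an equioscillating trigonometric polynomial that vanishes on them. If the band energy can be estimated accurately, its local limits must behave as they do for one of these two designs. A superharmonic function of the logarithmic derivative then controls all mixtures of the two behaviors.

**Position relative to existing work and novelty.** Landau's theorem [2] gives the necessary density for stable recovery of a whole signal with known spectral support. Applied to signals inside a band of half-width $\Omega$, it gives only $\Omega/\pi$, because it does not account for the rest of the spectrum. Multiband sub-Nyquist methods [3, 4] require gaps in the spectrum, and power-spectrum sensing [5] uses the correlations of a stationary process. We assume neither. Vybíral's lower bounds for quadrature with arbitrary nodes [6] concern one linear functional, formally the case $a=b=0$.

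Several ingredients are known. The uniform design is textbook material. The clustered design rests on a square-root threshold for polynomials on equispaced points, due to Rakhmanov [7] and used by Kuijlaars [8] for the Lanczos method. We include a short proof of the form we need. Weak limits of translates go back to Beurling [9], band-limited windowing is used in [10], and the reduction to indistinguishable signals is standard in optimal recovery [11]. To our knowledge, the threshold $D_*$ and the lower bounds for arbitrary sampling instants are new.

**Contributions.** For a fixed band, long observation intervals and deterministic estimators, we prove the following.

- The critical density for both the band $L^2$-norm and the band energy is $D_*$.
- Every density above $D_*$ suffices for a nonadaptive quadratic estimator of the band energy.
- The critical density for linear noise stability of the band $L^2$-norm is $(W+b)/2\pi$.

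**Organization.** Section 2 fixes the setting and Section 3 defines the estimators. Section 4 contains the main theorem and its proof, with auxiliary proofs in the Appendix. Section 5 gives examples and limitations.

## 2. Preliminaries

### 2.1. Problem Setup and Basic Operators

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, $\|f\|=\|f\|_{L^2(\mathbb R)}$ and $\mathcal I_T=[-T/2,T/2]$. The *spectrum* of $f$ is the support of the distribution $\hat f$. The space $PW_w$ consists of the $L^2$ functions with spectrum in $[-w,w]$.

The band of interest is $\mathcal B=[\omega_0-\Omega,\omega_0+\Omega]\subset[-W,W]$, where $\Omega>0$. With $P_{\mathcal B}=\mathcal F^{-1}\mathbf 1_{\mathcal B}\mathcal F$, the band $L^2$-norm and the band energy are

$$A_{\mathcal B}(x)=\|P_{\mathcal B}x\|,\qquad E_{\mathcal B}(x)=A_{\mathcal B}(x)^2.$$

Put $a=\max\{|\omega_0|-\Omega,0\}$ and $b=|\omega_0|+\Omega$, and define

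$$D_{\rm u}=\frac{W+b}{2\pi},\qquad D_{\rm c}=\frac{\sqrt{W^2-a^2}}{\pi},\qquad D_*=\min\{D_{\rm u},D_{\rm c}\}.$$

By complex conjugation we may assume $\omega_0\ge0$. Then $\mathcal B=[b-2\Omega,b]\supset[a,b]$.

### 2.2. Time- and Frequency-Domain Signal Assumptions

**Definition 2.1 (Signal class).** The class $\mathcal X_T(\mu,\alpha)$ consists of the continuous signals $x:\mathbb R\to\mathbb C$ such that

$$\|x\|\le1,\qquad \|x\|_{L^2(\mathbb R\setminus\mathcal I_T)}\le\mu\|x\|,\qquad |\hat x(\omega)|\le\alpha|\omega|^{-2}\quad(|\omega|>W).$$

These are the localization assumptions of [1], with the weakest decay exponent allowed there. Our upper bounds do not need the two regularity assumptions of [1]. Our lower bounds use Schwartz functions in $PW_W$, which satisfy them.

**Definition 2.2 (Minimax error).** An *estimator with $m$ samples* deterministically chooses instants $t_1,\dots,t_m\in\mathbb R$, each of which may depend on the earlier observations. It observes $y_j=x(t_j)+\eta_j$, where $\|\eta\|_{\ell^2}\le\varepsilon$, and returns a real number. We denote by $\mathcal R_T(D;\mu,\alpha,\varepsilon)$ the infimum, over estimators with at most $DT$ samples, of the worst-case absolute error for $A_{\mathcal B}(x)$ over $x\in\mathcal X_T(\mu,\alpha)$ and $\eta$.

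The instants may be repeated and may lie outside $\mathcal I_T$.

### 2.3. Fourier-Analytic Ingredients

We use the following standard facts; see [12] for (F1).

**(F1)** A bounded continuous function $g$ has spectrum in $[-\rho,\rho]$ if and only if it extends to an entire function with $|g(t+is)|\le Ce^{\rho|s|}$. One may then take $C=\|g\|_\infty$, and $\|g'\|_\infty\le\rho\|g\|_\infty$.

**(F2)** If $f\in PW_w$, then $\|f\|_\infty\le\sqrt{w/\pi}\,\|f\|$.

**(F3)** If the points of $\Lambda$ are at least $\tau$ apart, then $\|f|_\Lambda\|_{\ell^2}\le C_\tau(\|f\|+\|f'\|)$.

**(F4)** If $f\in PW_w$ and $L>0$, then, in $L^2$ of a period,

$$L\sum_{k\in\mathbb Z} f(kL)e^{-i\omega kL}=\sum_{j\in\mathbb Z}\hat f(\omega+2\pi j/L).$$

We fix a Schwartz function $\phi$ with spectrum in $[-1,1]$ and $0\le\phi\le\phi(0)=1$.

## 3. Multitaper-Type Estimators below the Nyquist Density

Fix $w>W$. A linear map $S:\ell^2(\Lambda)\to L^2(\mathbb R)$ is a *band reconstructor* with leakage $\lambda$ and gain $\Gamma$ if

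$$\|S\|\le\Gamma,\qquad \|S(f|_\Lambda)-P_{\mathcal B}f\|\le\lambda\|f\|\quad\text{for all }f\in PW_w.$$

**Lemma 3.1 (Uniform design).** *If $\Delta=2\pi/(w+b)$, then $\Delta\mathbb Z$ has a band reconstructor with leakage $0$ and gain $\sqrt\Delta$.*

*Proof.* Set $\widehat{Sy}(\omega)=\mathbf 1_{\mathcal B}(\omega)\,\Delta\sum_ky(k\Delta)e^{-i\omega k\Delta}$. For $|\omega|<b$, only $j=0$ contributes in (F4). The gain follows from Parseval's identity, since $|\mathcal B|\le w+b$. ∎

**Lemma 3.2 (Clustered design).** *Suppose that $\sqrt{w^2-a^2}<\pi D'<w$. There are $\tau,c_1,C_1>0$ and an integer $n_0$ such that, for every integer $n\ge n_0$ and $L=n/D'$, the set*

$$\Lambda_n=\{kL+\nu\tau:\ k\in\mathbb Z,\ \nu=0,\dots,n-1\}$$

*is $\tau$-separated and has a band reconstructor with leakage $e^{-c_1n}$ and gain $e^{C_1n}$.*

*Proof.* See Appendix A.1, where the reconstructor is built. ∎

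**Definition 3.1 (Finite-sample estimators).** Let $\kappa>0$, let $\psi$ be the multiple of $\phi((w-W)t)$ with integral one, and put $v=\mathbf 1_{\mathcal I_{(1+\kappa)T}}*\psi$. Sample on $\Lambda\cap\mathcal I_{(1+2\kappa)T}$. Let $vy$ be the vector $(v(t_j)y_j)_j$, extended by zero to $\Lambda$. Define

$$A^{\rm est}(y)=\|S(vy)\|,\qquad E^{\rm est}(y)=A^{\rm est}(y)^2.$$

The estimator $E^{\rm est}$ is a positive semidefinite quadratic form. Diagonalizing it gives a sum of squared moduli of tapered sums, as in [1].

## 4. Main Results: Sharp Density Thresholds

### 4.1. Main Theorem and Corollary

**Theorem 4.1 (Main Theorem).** *Fix $W$, $\mathcal B$, $D>0$ and an integer $N\ge1$, and put $Q=\lceil(W+b)/\Omega\rceil$. There are constants $c>0$ and $\theta\in(0,1)$ depending only on $W,\mathcal B,D$, and constants $C,T_0$ depending also on $N$, with the following property. For all $T\ge T_0$, $\mu\in[T^{-N},1]$ and $\alpha,\varepsilon\in[0,1]$, the error $\mathcal R=\mathcal R_T(D;\mu,\alpha,\varepsilon)$ satisfies:*

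1. *If $D<D_*$, then $\mathcal R\ge c$.*
2. *If $D>D_*$, then $\mathcal R\le\mu+C(\varepsilon+\alpha+T^{-N})^{\theta}$.*
3. *If $D<D_{\rm u}$, then $\mathcal R\ge c\,\varepsilon^{1-1/(2Q)}$.*
4. *If $D>D_{\rm u}$, then $\mathcal R\le\mu+C(\varepsilon+\alpha+T^{-N})$.*

*The upper bounds are achieved by the estimators of Definition 3.1. Part 1 remains true for real-valued signals.*

Parts 1 and 2 locate the threshold for accurate estimation. Parts 3 and 4 locate the threshold for linear stability.

**Corollary 4.2 (Band energy).** *In the setting of Theorem 4.1, if $D<D_*$, every estimator of $E_{\mathcal B}$ with at most $DT$ samples has worst-case error at least $c^2$. If $D>D_*$, then $|E^{\rm est}-E_{\mathcal B}|\le e_{\rm tot}(2+e_{\rm tot})$, where $e_{\rm tot}$ is the applicable bound in part 2 or part 4.*

*Proof.* Negative energy estimates can be replaced by zero, and $|\sqrt u-\sqrt{u'}|^2\le|u-u'|$ for $u,u'\ge0$. This gives the first claim. For the second, factor the difference of squares and use $A_{\mathcal B}\le1$. ∎

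### 4.2. Proof of Theorem 4.1

#### 4.2.1. From band reconstructors to finite samples (parts 2 and 4)

The window $v$ takes values in $[0,1]$ and has spectrum in $[-(w-W),w-W]$. Moreover, $1-v\le CT^{-N}$ on $\mathcal I_T$, and $v\le CT^{-N}$ outside $\mathcal I_{(1+2\kappa)T}$.

Put $\varepsilon_*=\varepsilon+\alpha+T^{-N}$ and write $x=x_1+x_2$ with $x_1=P_{[-W,W]}x$. Then $\|x_2\|+\|x_2'\|\le C\alpha$. The function $vx_1$ lies in $PW_w$, has norm at most one, and satisfies

$$\|x-vx_1\|\le\|(1-v)x\|+\|x_2\|\le\mu+C\varepsilon_*.$$

The vector $vy$ differs from $(vx_1)|_\Lambda$ through the noise, the samples of $x_2$, and the omitted samples of $vx_1$. By (F3), the difference has norm at most $C\varepsilon_*$. Hence

$$|A^{\rm est}(y)-A_{\mathcal B}(x)|\le\|S(vy)-P_{\mathcal B}x\|\le\mu+\lambda+C(1+\Gamma)\varepsilon_*,\tag{1}$$

where $C$ depends on $\Lambda$ only through its separation.

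Suppose that $D>D_{\rm u}$. Choose $w>W$ and $\kappa>0$ with $(1+2\kappa)(w+b)/2\pi<D$, and use Lemma 3.1. For large $T$ there are at most $DT$ samples. Thus (1) proves part 4, and also part 2 in this case.

It remains to treat $D_{\rm c}<D\le D_{\rm u}$. Choose $w>W$, $D'$ and $\kappa>0$ with

$$\sqrt{w^2-a^2}/\pi<D'<D/(1+2\kappa).$$

Lemma 3.2 applies because $D\le W/\pi$. Take

$$\theta=\frac{c_1}{c_1+C_1},\qquad n=\max\Big\{n_0,\Big\lceil\frac{\log(1/\varepsilon_*)}{c_1+C_1}\Big\rceil\Big\}=O(\log T).$$

The number of samples is at most $(1+2\kappa)D'T+n\le DT$ for large $T$. The right side of (1) is at most $\mu+C\varepsilon_*^\theta$. This proves part 2.

#### 4.2.2. From estimators to indistinguishable signals

Run an estimator on observations that are all zero, and let $t_1,\dots,t_m$ be the instants it chooses. Suppose that

$$x\in\mathcal X_T(\mu,0),\qquad \sum_j|x(t_j)|^2\le\varepsilon^2.\tag{2}$$

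Both $x$, with noise $\eta_j=-x(t_j)$, and the zero signal produce this run. The worst-case error is therefore at least $A_{\mathcal B}(x)/2$.

Part 3 is obtained from (2) in Appendix A.4. Part 1 rests on the following result.

**Proposition 4.3 (A signal missed by all samples).** *Let $w>a$ and*

$$0<d<\min\{(w+b)/2,\ \sqrt{w^2-a^2}\}.$$

*There is $e_0>0$ such that the following holds for all sufficiently large $T'$. For any real $t_1,\dots,t_m$ with $m\le dT'/\pi$, there are $z\in\mathcal I_{T'}$ and a real $f\in PW_w$ with*

$$f(t_1)=\dots=f(t_m)=0,\qquad |f(t)|\le\min\{w,|t-z|^{-1}\},\qquad \|P_{[a,b]}f\|\ge e_0.$$

To deduce part 1, let $D<D_*$. Choose $w<W$ and $d>\pi D$ that satisfy the hypothesis, and put $T'=\pi DT/d$. The resulting $f$ has $\|f\|\le2\sqrt w$. By dominated convergence, we can fix $\rho\in(0,W-w]$ such that

$$\int|1-\phi(\rho t)|^2\min\{w^2,t^{-2}\}\,dt\le e_0^2/4.$$

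Then

$$x(t)=\frac{f(t)\,\phi(\rho(t-z))}{2\sqrt w}$$

is a real Schwartz function in $PW_W$ that vanishes at every $t_j$. It satisfies $e_0/(4\sqrt w)\le A_{\mathcal B}(x)\le\|x\|\le1$.

The distance from $z$ to $\mathbb R\setminus\mathcal I_T$ is at least $(T-T')/2$, a fixed positive multiple of $T$. The relative time tail of $x$ is therefore $O(T^{-N-1})$. So (2) holds for large $T$, and part 1 follows.

#### 4.2.3. From arbitrary instants to local limits (proof of Proposition 4.3)

Call $(g,Z)$ an *admissible pair* if both of the following conditions hold.

- The function $g$ is entire and real on $\mathbb R$, with $|g(t+is)|\le e^{w|s|}$. Either $g\equiv0$ or all zeros of $g$ are real.
- The set $Z\subset\mathbb R$ consists of zeros of $g$, and between any two points of $Z$ there is a point where $|g|=1$.

By (F1), the set $Z$ is $2/w$-separated. Also, for $z\in Z$, the function $g_z(t)=g(t)/(t-z)$ belongs to $PW_w$ and satisfies

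$$|g_z(t)|\le\min\{w,|t-z|^{-1}\}.\tag{3}$$

We attach two numbers to an admissible pair:

$$F(g,Z)=\sup_{z\in Z}\|P_{[a,b]}g_z\|,\qquad \delta(Z)=\limsup_{R\to\infty}\frac{\pi}{2R}\int_1^R\frac{\#(Z\cap[-r,r])}{r}\,dr.$$

Here $\sup\emptyset=0$, and $R$ runs through the integers. For $g\not\equiv0$, put $\Phi_g=ig'/g$ in the upper half-plane. Finally, define

$$H(\zeta)=\operatorname{Re}\zeta-\big|\operatorname{Re}\sqrt{\zeta^2-a^2}\big|,\qquad H^+=\max\{H,0\}.$$

The function $H$ is continuous on $\mathbb C$. We have $H(\sigma)=\sigma$ for $0\le\sigma\le a$, and $H(\sigma)=\sigma-\sqrt{\sigma^2-a^2}$ for $\sigma\ge a$.

**Lemma 4.4 (Periodic construction).** *For large $T'$ and instants as in Proposition 4.3, there is a $T'$-periodic admissible pair $(h,Z)$, with $h\not\equiv0$, such that:*

*(a) for every $z\in Z$, the function $h_z$ vanishes at all $t_j$;*

*(b) the set $Z$ has $(w-d)T'/\pi+O(1)$ points per period;*

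*(c) with $w'=(2\pi/T')\lfloor wT'/2\pi\rfloor$, for every $s>0$,*

$$\frac1{T'}\int_0^{T'}H^+(\Phi_h(t+is))\,dt\le H(w').$$

*Proof.* See Appendix A.2. ∎

**Lemma 4.5 (Local dichotomy).** *Let $(g,Z)$ be admissible with $g\not\equiv0$. Then $\sigma=\lim_{s\to\infty}\Phi_g(is)$ exists and lies in $[0,w]$. If $Z\ne\emptyset$ and $F(g,Z)=0$, then either*

$$\sigma\le a\ \text{ and }\ \delta(Z)\le\sigma,\qquad\text{or}\qquad \sigma\ge b\ \text{ and }\ \delta(Z)\le\frac{\sigma-b}{2}.$$

*Proof.* See Appendix A.3. ∎

If $g\equiv0$, then $Z$ has at most one point, and we set $\sigma=0$. Put

$$\gamma=\max\big\{\sqrt{w^2-a^2}-(w+b)/2,\ 0\big\}.$$

For $\sigma\ge a$, the difference $(\sigma-b)/2-H(\sigma)=\sqrt{\sigma^2-a^2}-(\sigma+b)/2$ is increasing. Lemma 4.5 therefore gives

$$F(g,Z)=0\quad\Longrightarrow\quad\delta(Z)\le H(\sigma)+\gamma.\tag{4}$$

This also holds when $Z=\emptyset$ or $g\equiv0$, since then $\delta(Z)=0$.

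Suppose that Proposition 4.3 is false. By (3), Lemma 4.4(a) and periodicity, there are periods $T_k'\to\infty$ and pairs $(h_k,Z_k)$ from Lemma 4.4 with $F(h_k,Z_k)\to0$.

Give the admissible pairs the topology of locally uniform convergence of $g$ and vague convergence of the counting measure of $Z$. This space is metrizable. It is compact by the theorems of Montel and Hurwitz and the separation of $Z$.

Let $\mathbb P_k$ be the distribution of the translate of $(h_k,Z_k)$ by a uniformly distributed point of $[0,T_k']$. After passing to a subsequence, $\mathbb P_k$ converges weakly to a probability measure. We write $\mathbb E$ for its expectation and establish three properties.

*The band is empty in the limit.* The functional $F$ is translation invariant. It is also lower semicontinuous. Indeed, along a convergent sequence of pairs, each point $z$ of the limiting set is a limit of points of the approximating sets, and the corresponding quotients converge to $g_z$ in $L^2$ by (3). Hence $\mathbb EF\le\liminf F(h_k,Z_k)=0$, and the conclusion of (4) holds almost surely.

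*The density of zeros is retained.* For continuous, compactly supported $\varphi$, the functional $\sum_{z\in Z}\varphi(z)$ is bounded and continuous. By Lemma 4.4(b), its limiting expectation is $\pi^{-1}(w-d)\int\varphi$. Thus

$$\mathbb E\,\#(Z\cap[-r,r])=2r(w-d)/\pi.$$

The averages defining $\delta(Z)$ are uniformly bounded, by separation. The reverse Fatou lemma gives

$$\mathbb E\,\delta(Z)\ge w-d.\tag{5}$$

*The mean of $H$ is controlled.* Let $G_s=H^+(\Phi_g(is))$ if $g\not\equiv0$, and $G_s=0$ otherwise. This functional is nonnegative, and it is continuous on the open set $\{g\not\equiv0\}$. It is therefore lower semicontinuous, and Lemma 4.4(c) yields $\mathbb EG_s\le H(w)$. Since $G_s\to H(\sigma)$ as $s\to\infty$, Fatou's lemma gives

$$\mathbb E\,H(\sigma)\le H(w).\tag{6}$$

Combining (4), (5) and (6), we obtain

$$w-d\le H(w)+\gamma=w-\min\{(w+b)/2,\ \sqrt{w^2-a^2}\}.$$

This contradicts the hypothesis on $d$. ∎

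## 5. Examples and Discussion

The table gives both thresholds as fractions of the Nyquist density $W/\pi$ required in [1].

| Band $\mathcal B/W$ | Accurate estimation ($D_*$) | Linear stability ($D_{\rm u}$) | Design approaching $D_*$ |
|---|---|---|---|
| $[-0.1,\,0.1]$ | 0.55 | 0.55 | uniform |
| $[0.6,\,0.7]$ | 0.80 | 0.85 | clustered |
| $[0.8,\,0.9]$ | 0.60 | 0.95 | clustered |
| $[0.96,\,1]$ | 0.28 | 1 | clustered |
| $[0,\,1]$ | 1 | 1 | uniform |

**The value of direct estimation.** A spectrum estimate that is accurate in every band must handle $\mathcal B=[-W,W]$, so it needs density $W/\pi$. Targeting one band lowers the critical density exactly when that band contains neither $[0,W]$ nor $[-W,0]$.

**Effect of the band position.** As a band shrinks to a frequency with $|\omega_0|=uW$, the ratio $\pi D_*/W$ tends to $\min\{(1+u)/2,\sqrt{1-u^2}\}$. This equals $1/2$ at zero frequency, reaches its maximum $4/5$ at $u=3/5$, and tends to zero at the edge of the spectrum.

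**Limitations.** The constant in part 1 comes from compactness and is not explicit. The Hölder exponents in parts 2 and 3 are not shown to match, and the gain of the clustered design may be large. We do not decide whether accurate estimation is possible at exactly $D=D_*$, and we do not treat randomized sampling. As in the main theorem of [1], we impose no bound on the derivatives of $\hat x$ that is uniform in $T$.

## 6. Conclusion

The sampling density used in [1] can be lowered to any value above $(W+b)/2\pi$ while keeping linear noise stability, and to any value above $D_*$ while keeping Hölder stability. Neither threshold can be improved by a deterministic estimator, even with adaptive sampling. The optimal exponent between the thresholds remains open, as does the critical density for a general union of bands.

## Appendix A. Proofs of Auxiliary Results

### A.1. Proof of Lemma 3.2

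The hypothesis implies $a>0$. Fix $D''$ with $\sqrt{w^2-a^2}/\pi<D''<D'$, and put $n'=\lceil D''L\rceil$. For $\omega\in\mathcal B$, let $\xi_0<\dots<\xi_J$ be the points of $(\omega+\frac{2\pi}{L}\mathbb Z)\cap[-w,w]$, with $\omega=\xi_{j_0}$. For large $L$ we have $n'\le J$. All estimates below are uniform in $\omega$.

**Step 1: a polynomial that isolates one alias.** Put $\beta_j=j(J+1-j)$, so that $\beta_0=\beta_{J+1}=0$. On $\mathbb C^{J+1}$, consider the classical difference operator of the discrete Chebyshev polynomials,

$$(\mathcal Lu)_j=\beta_j(u_j-u_{j-1})+\beta_{j+1}(u_j-u_{j+1}).$$

It is symmetric and maps $j^l$ to $l(l+1)j^l$ plus lower powers. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the polynomials of degree less than $n'$. Then $\Pi$ commutes with $\mathcal L$, and $\mathcal L\ge n'^2$ on the range of $\Pi$.

Since $j\le L(w+\xi_j)/2\pi$ and $J-j\le L(w-\xi_j)/2\pi$,

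$$4\beta_j\le L^2(w^2-\xi_j^2)/\pi^2+O(L).$$

We have $\xi_{j_0}\ge a$ and $w^2-a^2<\pi^2D''^2$. Hence there are constants $c_0>0$ and $\vartheta\in(0,1)$ such that, for large $L$,

$$4\beta_j\le\vartheta n'^2\qquad\text{whenever }|j-j_0|\le r:=\lfloor c_0L\rfloor.$$

If $u$ is supported in $|j-j_0|<r$, it follows that $\|\mathcal Lu\|\le\vartheta n'^2\|u\|$. Each application of $\mathcal L$ enlarges the support by at most one index on each side. For the coordinate vector $\mathbf e$ at $j_0$, we get

$$n'^{2r}\|\Pi\mathbf e\|\le\|\mathcal L^r\mathbf e\|\le(\vartheta n'^2)^r.$$

The vector $\mathbf e-\Pi\mathbf e$ thus defines a polynomial $p$ of degree less than $n'$ with

$$\sum_j|p(\xi_j)-\mathbf e_j|^2\le\vartheta^{2r},\qquad |p(\xi_j)|\le1.\tag{7}$$

**Step 2: from powers to exponentials.** Let $R\ge\max\{2w,D',1\}$ be a constant, to be fixed below, and put $\tau=1/(2R)$. The forward differences of order $l$ of the values $p(\xi_j)$ have modulus at most $2^l$. Newton's interpolation formula gives, for complex $|\xi|\le2R$,

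$$|p(\xi)|\le\sum_{l<n'}\frac{(3RL/\pi)^l}{l!}\le M:=(3R)^{n'}e^{L/\pi}.$$

Put $\zeta=(e^{i\tau\xi}-1)/(i\tau)$. The inverse map $\xi(\zeta)=\log(1+i\tau\zeta)/(i\tau)$ is holomorphic on $|\zeta|\le R$ and bounded there by $2R$. Therefore

$$p(\xi(\zeta))=\sum_{l\ge0}p_l\zeta^l,\qquad |p_l|\le MR^{-l}.$$

For $\xi\in[-w,w]$ we have $|\zeta|\le w$. Keeping the terms $l<n$ then causes an error of at most $2M(w/R)^n$. Since $n=D'L$ and $D'>D''$, we can fix $R$ so large that this is at most $e^{-L}$ for all large $L$.

The truncated series has the form $q_\omega(\xi)=\sum_{\nu<n}c_\nu(\omega)e^{i\nu\tau\xi}$, with piecewise continuous coefficients. By (7), for some $c',C'>0$ and all large $L$,

$$\sum_j|q_\omega(\xi_j)-\mathbf e_j|^2\le e^{-c'L},\qquad \sum_\nu|c_\nu(\omega)|\le\sum_{l<n}MR^{-l}(2/\tau)^l\le e^{C'L}.\tag{8}$$

Also $n\tau\le L/2$, so $\Lambda_n$ is $\tau$-separated.

**Step 3: the reconstructor.** Define

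$$\widehat{Sy}(\omega)=\mathbf 1_{\mathcal B}(\omega)\sum_{\nu<n}c_\nu(\omega)\,L\sum_{k\in\mathbb Z}y(kL+\nu\tau)e^{-i\omega kL}.$$

For $y=f|_{\Lambda_n}$ with $f\in PW_w$, (F4) gives $\widehat{Sy}(\omega)=\sum_jq_\omega(\xi_j)\hat f(\xi_j)$ almost everywhere on $\mathcal B$. By (8) and the Cauchy–Schwarz inequality,

$$|\widehat{Sy}(\omega)-\hat f(\omega)|^2\le e^{-c'L}\sum_{j\in\mathbb Z}|\hat f(\omega+2\pi j/L)|^2.$$

The band is covered by $O(L)$ intervals of length $2\pi/L$. Integration gives leakage $O(\sqrt L\,e^{-c'L/2})$. Parseval's identity on the same intervals gives gain $O(L^2e^{C'L})$. Since $L=n/D'$, the lemma follows. ∎

### A.2. Proof of Lemma 4.4

Add arbitrary instants so that $m=2\lceil dT'/2\pi\rceil$, and put

$$p(t)=\prod_{j=1}^m\sin\frac{\pi(t-t_j)}{T'},\qquad \ell=\Big\lfloor\frac{wT'}{2\pi}\Big\rfloor-\frac m2.$$

Since $d<w$, we have $\ell\ge1$ for large $T'$. Let $\mathcal T$ be the space of real trigonometric polynomials of period $T'$ and degree less than $\ell$. Choose $q\in\cos(2\pi\ell t/T')+\mathcal T$ that minimizes $\|pq\|_\infty$, and set $h=pq/\|pq\|_\infty$.

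We use Chebyshev's alternation argument. There are $2\ell$ points per period at which $|h|=1$ and the signs of $q$ alternate. Otherwise, the compact sets $\{|h|=1,\ q>0\}$ and $\{|h|=1,\ q<0\}$ could be separated on the circle by an even number, at most $2\ell-2$, of points. A product of sine factors at these points would give $u\in\mathcal T$ with the sign of $q$ on both sets. Subtracting a small multiple of $u$ from $q$ would then decrease $\|pq\|_\infty$.

Thus $q$ has a zero between any two consecutive alternation points. It has exactly $2\ell$ complex zeros per period, so these are all its zeros. Let $Z$ be their set. Then $(h,Z)$ is admissible and (b) holds. Property (a) holds because $h_z$ is $p$ times an entire function.

For (c), observe that

$$\big|\operatorname{Re}\sqrt{\zeta^2-a^2}\big|^2=\tfrac12\big(|\zeta^2-a^2|+\operatorname{Re}(\zeta^2)-a^2\big)\le(\operatorname{Re}\zeta)^2.$$

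Hence $H\ge0$ in the right half-plane. The function $|\operatorname{Re}\sqrt{\zeta^2-a^2}|$ is continuous, nonnegative, and harmonic wherever it is positive. It is therefore subharmonic, so $H$ is superharmonic.

Let $z_1,\dots,z_{m+2\ell}$ be the zeros of $h$ in one period, with multiplicity. They are real, and

$$\Phi_h(\zeta)=\frac{\pi}{T'}\sum_j i\cot\frac{\pi(\zeta-z_j)}{T'}.$$

This function has positive real part in the upper half-plane. It is a holomorphic function of $e^{2\pi i\zeta/T'}$ in the unit disc, with value $\pi(m+2\ell)/T'=w'$ at the origin. The mean-value inequality for the superharmonic function $H\circ\Phi_h=H^+\circ\Phi_h$ is (c). ∎

### A.3. Proof of Lemma 4.5

**Step 1: the exponential type.** The function $ws-\log|g(t+is)|$ is nonnegative and harmonic for $s>0$. Its Herglotz representation gives

$$\log|g(t+is)|=\sigma s-\int\frac{s\,d\nu(u)}{(t-u)^2+s^2},$$

where $\sigma\le w$, $\nu\ge0$ and $\int(1+u^2)^{-1}d\nu(u)<\infty$. The gradient of the integral at $is$ has modulus at most $\int(u^2+s^2)^{-1}d\nu(u)$, which tends to zero. Since $\Phi_g=(\partial_s+i\partial_t)\log|g|$, we obtain

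$$\Phi_g(is)\to\sigma,\qquad s^{-1}\log|g(is)|\to\sigma.\tag{9}$$

The representation and reflection in $\mathbb R$ give $|g(t+is)|\le e^{\sigma|s|}$. Liouville's theorem excludes $\sigma<0$. By (F1), the spectrum of $g$ lies in $[-\sigma,\sigma]$.

**Step 2: counting zeros.** Suppose that a bounded function $G\not\equiv0$ vanishes on $Z$ and has spectrum in an interval of length $2\rho$. After a modulation, (F1) and Jensen's formula give

$$\int_1^R\frac{\#(Z\cap[-r,r])}{r}\,dr\le\frac1{2\pi}\int_0^{2\pi}\rho R|\sin\vartheta|\,d\vartheta+O(1)=\frac{2\rho R}{\pi}+O(1).$$

Thus $\delta(Z)\le\rho$. In particular, $\delta(Z)\le\sigma$.

**Step 3: the dichotomy.** Assume that $Z\ne\emptyset$ and $F(g,Z)=0$. For each $z\in Z$, the spectrum of $g_z$ misses $(a,b)$. So does the spectrum of $g=(t-z)g_z$.

Choose $\chi$ with $\hat\chi\in C_c^\infty((a,\infty))$ and $\hat\chi=1$ near $[b,\max\{b,w\}]$. Put $g^+=\chi*g$. The derivative of $\hat\chi$ vanishes on the spectrum of $g_z$, so $(t\chi)*g_z=0$. Consequently,

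$$g^+(z)=\int\chi(z-t)(t-z)g_z(t)\,dt=-\big((t\chi)*g_z\big)(z)=0\qquad(z\in Z).$$

If $g^+\not\equiv0$, then it is bounded and its spectrum is a nonempty subset of $[b,\sigma]$. Hence $\sigma\ge b$, and Step 2 gives $\delta(Z)\le(\sigma-b)/2$.

If $g^+\equiv0$, then the spectrum of $g$ lies in $(-\infty,a]$. Since $g$ is real, it lies in $[-a,a]$. By (F1) and (9), $\sigma\le a$. ∎

### A.4. Proof of Part 3 of Theorem 4.1

The case $\varepsilon=0$ is trivial. Since $\mathcal R$ is nondecreasing in $\varepsilon$, it suffices to treat $0<\varepsilon\le2^{-Q}$. Let $t_1,\dots,t_m$ be the instants from Section 4.2.2. The constants below are independent of these instants, of $T$ and of $\varepsilon$.

**Step 1: a signal that vanishes at the instants.** Fix $d$ with $\pi D<d<(W+b)/2$. Put $T'=\pi DT/d$ and $\rho=(W+b)/2-d$. The product $p(t)=\prod_j\sin(\pi(t-t_j)/T')$ has spectrum in $[-d,d]$. Its modulus is $T'$-periodic and attains its maximum at some $z\in\mathcal I_{T'}$.

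Let $h=p/p(z)$. By (F1) and Jensen's formula at $z$, at most $Cr$ of the instants, counted with multiplicity, lie within distance $r$ of $z$. Therefore

$$\sum_j(1+|t_j-z|)^{-2}\le C.\tag{10}$$

The function

$$f(t)=h(t)\,\phi(\rho(t-z))\,e^{-i(W-b)t/2}$$

has spectrum in $[-W,b]$ and vanishes at all $t_j$. It satisfies $|f(t)|\le C_k(1+|t-z|)^{-k}$ for every $k$. Since $|f(z)|=1$, (F2) gives $\sqrt{\pi/W}\le\|f\|\le C$.

**Step 2: a frequency at which the tail grows quickly.** Put $b_l=b-l\Omega$ and $r_l=\|P_{[b_l,\infty)}f\|/\|f\|$. Then $r_0=0$ and $r_Q=1$. Hence some $l\in\{0,\dots,Q-1\}$ satisfies

$$r_l\le\tfrac12\varepsilon^{1-l/Q},\qquad r_{l+1}>\tfrac12\varepsilon^{1-(l+1)/Q}.$$

As $\varepsilon^{1/Q}\le1/2$,

$$\|P_{[b_{l+1},b_l]}f\|\ge(r_{l+1}-r_l)\|f\|\ge\tfrac14\varepsilon^{1-(l+1)/Q}\|f\|.\tag{11}$$

**Step 3: moving this part into the band.** If $l=0$, put $g=f$. Otherwise, take a fixed multiplier $\hat\chi_l\in C_c^\infty$ with values in $[0,1]$, equal to one on $[-W,b_l]$ and zero on $[b_{l-1},\infty)$. Put

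$$g(t)=e^{i(l-1)\Omega t}(\chi_l*f)(t).$$

In both cases, $g$ has spectrum in $[-W,b]$, and the component in (11) now lies in $\mathcal B$. The function $g$ obeys decay bounds of the same form as $f$.

For $l\ge1$ we have $\|f-\chi_l*f\|\le r_l\|f\|$. In both cases it follows that $\|g\|\ge\|f\|/2$ and, by (F2), that $|g(t_j)|\le Cr_l$. Taking a weighted geometric mean of this bound and the decay bound with $k=2Q$ gives

$$|g(t_j)|\le Cr_l^{\,1-1/(2Q)}(1+|t_j-z|)^{-1}.$$

By (10),

$$\Big(\sum_j|g(t_j)|^2\Big)^{1/2}\le C\varepsilon^{1-l/Q-1/(2Q)}.$$

Set $x=c'\varepsilon^{l/Q+1/(2Q)}g$ with a small constant $c'>0$. Then $\|x\|\le1$ and its samples have $\ell^2$-norm at most $\varepsilon$. Its relative time tail is $O(T^{-N-1})$, uniformly in $\varepsilon$. Thus (2) holds for $T\ge T_0$. Finally, (11) gives

$$A_{\mathcal B}(x)\ge\frac{c'}{4}\sqrt{\pi/W}\;\varepsilon^{1-1/(2Q)},$$

which proves part 3. ∎
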